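\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\obs}{\tilde{\mathcal{E}}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\etal}{\textit{et al.}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Short Regret Analysis for Online Influence Maximization under Corruptions}
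\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
CW-IMLinUCB is an algorithm of Cheng, Nourani-Koliji and Maghsudi that chooses seed users in a social network while some users corrupt the diffusion. We give a short, self-contained proof of its regret guarantee. One inequality charges the overestimation in each round to the growth of a log-determinant, whatever the regression weights are, and the sum over rounds telescopes. The resulting bound has a better dependence on the size of the network. The guarantee as originally printed is false in three respects, which concern the corruption budget, the range of a parameter, and a logarithm. We prove the printed rate after correcting these points, and we show by examples that each needs correcting.
\end{abstract}

\section{Introduction}\label{sec:intro}
An advertiser who can sponsor only a few users of a social network wants those whose recommendations travel farthest. Finding them is the influence maximization (IM) problem \cite{kempe}. In its online version, the probabilities with which users persuade one another must be learned from repeated campaigns \cite{wen}. Malicious users can distort what is learned.

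Cheng, Nourani-Koliji and Maghsudi \cite{cheng} designed CW-IMLinUCB for this situation. Consider $n$ users, $T$ rounds, edge features of dimension $d$, and a corruption budget $C$ for each user. Put $L=\log(nT)$. Their Theorem~1 takes any $\sigma>0$ and
\begin{equation}\label{eq:tuning}
\lambda=\frac{\sqrt d}{E^cC},\qquad
\beta\ge\sigma^{-2}\sqrt{d\log(1+E^*T/d)+2L}+\sigma^{-2}\lambda E^cC+\Theta,
\end{equation}
and asserts the regret bound
\begin{equation}\label{eq:printed}
R^{\alpha\gamma}(T)=O\big(dBE^*\sqrt T\,L+dBE^*E^cC\,L\big).
\end{equation}
Here $B$ is a smoothness constant, $\Theta$ bounds the unknown parameter, and $E^c\le E^*$ are edge counts defined in Section~\ref{sec:ta}. The radius $\beta$ is understood to be of the order of its lower bound. All our references to \cite{cheng} concern the arXiv version.

The proof in \cite{cheng} imports a time-uniform concentration theorem and sorts the observations into two classes by weight. It then builds an auxiliary sequence of Gram matrices for each class and runs a determinant argument on each sequence. Our contributions are the following.
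\begin{itemize}
\item We replace the two classes, the auxiliary matrices and the two determinant arguments by one telescoping inequality (Lemma~\ref{lem:round}). Concentration is needed only at a fixed time, and we derive it from Hoeffding's lemma. No result on bandits is used without proof.
\item We prove the bound $O\big(dBL(\sqrt{E^*T}+E^*+\Gamma)\big)$, where $\Gamma$ bounds the total corruption of the observed edges. For $\Gamma=E^cC$, the value used in \cite{cheng}, this implies \eqref{eq:printed}. It also gives \eqref{eq:printed} on every connected network with no hypothesis on the corruption beyond the budget $C$.
\item We show that the printed statement cannot be proved verbatim. The observed corruption can exceed $E^cC$, the radius in \eqref{eq:tuning} is too small for large $\sigma$, and the printed $\lambda$ can cost an extra factor $\sqrt L$. Each defect alone invalidates \eqref{eq:printed}. Corollary~\ref{cor:rate} states the repaired tuning and also what the printed tuning achieves.
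\end{itemize}
Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:problem} and~\ref{sec:alg} recall the model and the algorithm. Section~\ref{sec:ta} states the results, Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:conclusion} concludes. The regret proof is in the Appendix and does not depend on Section~\ref{sec:examples}.

\section{Related Work}\label{sec:related}
\subsection{IM Related Work}
Kempe \etal\ \cite{kempe} study IM under the independent cascade model. Wen \etal\ \cite{wen} introduce IMLinUCB, which learns linearly parametrized edge probabilities. Wang and Chen \cite{wangchen} weight the smoothness condition by triggering probabilities. Liu \etal\ \cite{liu} rewrite that condition as an expectation over the observed arms, as we do, and obtain regret $\tilde O(Bd\sqrt{kT})$ without corruption when a round reveals at most $k$ arms.

For batches of observations, the inequality $\det(\bI+\bA)\ge1+\tr\bA$ enters through the analysis of Qin \etal\ \cite{qin}, as corrected by Oetomo \etal\ \cite{oetomo}. They keep the trace below one by taking a regularizer at least as large as the batch. Takemura \etal\ \cite{takemura} instead count the arms with wide confidence intervals separately and cap their estimates, which gives $\tilde O(d\sqrt{kT}+dk)$.

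\subsection{Bandits with Corruption Related Work}
Lykouris \etal\ \cite{lykouris} introduce stochastic bandits with a corruption budget. The weights of CW-IMLinUCB, and the estimate of the corruption error in our Lemma~\ref{lem:conf}, are due to He \etal\ \cite{he}. The noise estimate in that lemma is the method of mixtures \cite{delapena,abbasi} at a fixed time. Wang \etal\ \cite{jwang} give upper and lower bounds for corrupted contextual combinatorial bandits. We know that work only from its abstract, and we claim no priority for the improved rate.

The shortest related argument we know is that of Zhou \cite[Eqs.~(4) and~(9)]{zhou}, for private linear bandits. It splits the rounds by weight, applies the Cauchy--Schwarz inequality to one part, and bounds both parts by one weighted sum of squared widths. A determinant controls this sum because the algorithm closes each batch while its trace is still bounded. We use the same weighted sum. A cascade cannot be stopped in that way, however, and Lemma~\ref{lem:round} needs neither a bounded trace nor a split of the rounds. It combines a weighted form of the familiar inequality $z\le\varepsilon+z^2/\varepsilon$ with the truncation $\min\{1,q\}\le2\log(1+q)$ used in \cite{abbasi}.

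\section{Problem Setup}\label{sec:problem}
\subsection{Notation}
Vectors and matrices are bold, $\|\bx\|_{\bA}=\sqrt{\bx^\top\bA\bx}$, and logarithms are natural. Constants in $O(\cdot)$ may depend on $\sigma$, $\Theta$ and $\alpha\gamma$, as those in \eqref{eq:printed} do.

\subsection{Influence Maximization}
The network is a simple directed graph with $n$ nodes and $m\ge1$ edges. Given $\bQ=(q(e))_e\in[0,1]^m$, each edge $e$ is \emph{live} independently with probability $q(e)$. A seed set $\cS$ of at most $K$ nodes activates every node that it reaches along live edges. The spread $f_{\bQ}(\cS)$ is the expected number of active nodes, seeds included. An edge is \emph{observed} if its tail is active, and $\obs$ denotes the set of observed edges.

\begin{assumption}[Monotonicity]\label{as:mono}
If $\bQ\le\bQ'$ coordinatewise, then $f_{\bQ}(\cS)\le f_{\bQ'}(\cS)$.
\end{assumption}

\begin{assumption}[Bounded smoothness]\label{as:smooth}
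There is $B\ge1$ such that, for all $\bQ$, $\bQ'$ and $\cS$,
\begin{equation}\label{eq:smooth}
|f_{\bQ'}(\cS)-f_{\bQ}(\cS)|\le B\,\E_{\bQ}\sum_{e\in\obs}|q'(e)-q(e)|.
\end{equation}
\end{assumption}

\begin{remark}
In \cite{cheng} the sum runs over the ``triggered'' edges. Our formulation is no more restrictive. A coupling in the spirit of \cite{wen,wangchen} derives it, with the same $B$, from the weakest reading, in which the sum runs over all edges.

Draw independent uniform variables $U_e$, and form the live sets $H=\{e:U_e\le q(e)\}$ and $H'=\{e:U_e\le q'(e)\}$. Let $F$ consist of the edges observed under $H$ on which the two sets differ. After switching the edges of $F$, the set $H'$ agrees with $H$ on all observed edges, so it activates the same nodes. By the weak reading for $0/1$ vectors, the numbers of nodes activated by $H$ and $H'$ differ by at most $B|F|$. Whether $e$ is observed does not depend on $U_e$, so taking expectations gives \eqref{eq:smooth}. In particular, $B$ may be the largest number of nodes reachable from one node.
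\end{remark}

An $(\alpha,\gamma)$-oracle maps $\bQ$ to a seed set whose spread is, with probability at least $\alpha$, at least $\gamma\max_{\cS}f_{\bQ}(\cS)$. Its expected spread is therefore at least $\alpha\gamma\max_{\cS}f_{\bQ}(\cS)$.

\subsection{Online Influence Maximization under Corruption}
In round $t$ the learner chooses $\cS_t$ and a cascade runs. For each edge $e$ in the observed set $\obs_t$, the learner sees the indicator $y_t(e)$ that $e$ is live.

\begin{assumption}\label{as:model}
The uncorrupted probabilities $\bP$ satisfy $p(e)=\bx_e^\top\bth$, where the features $\bx_e\in\mathbb R^d$ are known. The cascade of round $t$ uses $\bP_t\in[0,1]^m$, where $p_t(e)=p(e)+c_{u,t}$ for $e=(u,v)$.
\end{assumption}

\begin{assumption}\label{as:norm}
We have $\|\bx_e\|_2\le1$ for every edge, and $\|\bth\|_2\le\Theta$.
\end{assumption}

The corruptions may depend on the past and on $\cS_t$. We write $c_t(e)=c_{u,t}$ for $e=(u,v)$. The budget $C$ bounds $\sum_t|c_{u,t}|$ for every user $u$. With $\cS^{\rm opt}$ maximizing $f_{\bP}$, the scaled regret is
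\[
R^{\alpha\gamma}(T)=\sum_{t=1}^T\E\Big[f_{\bP}(\cS^{\rm opt})-\frac1{\alpha\gamma}f_{\bP}(\cS_t)\Big].
\]

\section{The Confidence Weighted Algorithm}\label{sec:alg}
Algorithm~\ref{alg:cw} restates CW-IMLinUCB using the closed form of its estimator. We abbreviate $\sum_{\tau\le t}\sum_{e\in\obs_\tau}$ to $\sum_{\tau\le t,e}$. A weight equals $1$ if $z_{e,t}=0$ or $\lambda=\infty$.

\begin{algorithm}[!ht]
\caption{CW-IMLinUCB \cite{cheng}}\label{alg:cw}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the graph, the features, $K$, an oracle, and $\lambda,\sigma,\beta>0$.
\STATE Set $\bM_0=\bI$ and $\hat p_0(e)=1$ for all $e$.
\FOR{$t=1,\dots,T$}
\STATE Run the oracle on $\hat{\bP}_{t-1}=(\hat p_{t-1}(e))_e$ to get $\cS_t$. Observe $y_t(e)$ for $e\in\obs_t$.
\STATE Set $z_{e,t}=\|\bx_e\|_{\bM_{t-1}^{-1}}$ and $\omega_{e,t}=\min\{1,\lambda/z_{e,t}\}$.
\STATE Set $\bM_t=\bI+\sigma^{-2}\sum_{\tau\le t,e}\omega_{e,\tau}\bx_e\bx_e^\top$ and $\hat{\bth}_t=\sigma^{-2}\bM_t^{-1}\sum_{\tau\le t,e}\omega_{e,\tau}y_\tau(e)\bx_e$.
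\STATE Let $\hat p_t(e)$ be $\bx_e^\top\hat{\bth}_t+\beta\|\bx_e\|_{\bM_t^{-1}}$, clipped to $[0,1]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The analysis uses the weights only through
\begin{equation}\label{eq:weights}
0<\omega_{e,t}\le1,\qquad \omega_{e,t}z_{e,t}=\min\{z_{e,t},\lambda\},
\end{equation}
and the fact that they are determined before round $t$.

\section{Theoretical Analysis}\label{sec:ta}
Assumptions~\ref{as:mono}--\ref{as:norm} hold throughout.

\begin{definition}
Among the weakly connected components, take the $K$ with the most edges, or all of them if there are fewer than $K$. Let $E^*$ be their total number of edges, so that $|\obs_t|\le E^*\le m$. Let $E^c$ be the sum, over these components, of the largest number of edges reachable from one node.\footnote{Reference \cite{cheng} ranks components by nodes, but uses $|\obs_t|\le E^*$, which calls for ranking by edges. The ranking is irrelevant if there are at most $K$ components. Our proof uses only $|\obs_t|\le E^*\le m$.}

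A number $\Gamma$ is a \emph{corruption bound} if $\sum_{\tau\le T,e}|c_\tau(e)|\le\Gamma$ almost surely.
\end{definition}

The number $mC$ is always a corruption bound. The proof of \cite[Lemma~1]{cheng} treats $E^cC$ as one. This is valid when the corrupted users have at most $E^c$ out-edges in total, for example when some node reaches all others, but not in general.

Fix a corruption bound $\Gamma$, read $\lambda\Gamma$ as $0$ if $\Gamma=0$, and put
\[
D=d\log\Big(1+\frac{E^*T}{d\sigma^2}\Big),\qquad
\beta_0=\frac{\sqrt{D+2L}}{2\sigma}+\frac{\lambda\Gamma}{\sigma^2}+\Theta .
\]
The inequality of arithmetic and geometric means, applied to the eigenvalues of $\bM_t$, gives
\begin{equation}\label{eq:det}
\log\det\bM_t\le d\log(\tr\bM_t/d)\le D\qquad(t\le T).
\end{equation}

\begin{lemma}\label{lem:conf}
For each fixed $t\le T$, we have $\|\hat{\bth}_t-\bth\|_{\bM_t}\le\beta_0$ with probability at least $1-1/(nT)$.
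\end{lemma}
\begin{proof}
See Appendix~\ref{app:conf}.
\end{proof}

When the estimate is this accurate, the overestimation on the edges observed in round $t$ is at most
\[
g_t=\sum_{e\in\obs_t}\min\{1,2\beta z_{e,t}\}.
\]
The next lemma is the step that shortens the analysis.

\begin{lemma}\label{lem:round}
For every round $t$ and every real $\varepsilon$ with $0<\varepsilon\le\lambda$,
\[
g_t\le2\beta\varepsilon E^*+\Big(2E^*+\frac{4\beta\sigma^2}{\varepsilon}\Big)\log\frac{\det\bM_t}{\det\bM_{t-1}}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:round}.
\end{proof}

\begin{theorem}\label{thm:main}
For all $\sigma,\lambda>0$ and $\beta\ge\beta_0$, CW-IMLinUCB with an $(\alpha,\gamma)$-oracle satisfies
\[
R^{\alpha\gamma}(T)\le1+\frac{B}{\alpha\gamma}\Big(6\beta\sigma\sqrt{E^*TD}+\frac{4\beta\sigma^2D}{\lambda}+E^*(2D+1)+2\Gamma\Big).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
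\end{proof}

To compare this with \cite{cheng}, define
\[
\beta_1=\max\{1,\sigma/2\}\,\sigma^{-2}\sqrt{d\log(1+E^*T/d)+2L}+\sigma^{-2}\lambda\Gamma+\Theta .
\]
For $\sigma\le2$ and $\Gamma=E^cC$, this is exactly the threshold in \eqref{eq:tuning}.

\begin{corollary}\label{cor:rate}
Let $\sigma>0$ and $\beta_1\le\beta=O(\beta_1)$. Then
\begin{align}
\lambda=\sqrt{dL}/\Gamma\quad&\text{gives}\quad R^{\alpha\gamma}(T)=O\big(dBL\,(\sqrt{E^*T}+E^*+\Gamma)\big),\label{eq:new}\\
\lambda=\sqrt{d}/\Gamma\quad&\text{gives}\quad R^{\alpha\gamma}(T)=O\big(dBL\,(\sqrt{E^*T}+E^*+\Gamma\sqrt L)\big).\label{eq:old}
\end{align}
In particular, the bound \eqref{eq:printed} holds in each of the following cases.
\begin{enumerate}
\item[(a)] $\Gamma=E^cC$ is a corruption bound and $\lambda=\sqrt{dL}/\Gamma$.
\item[(b)] $\Gamma=E^cC$ is a corruption bound, $\lambda$ has its printed value $\sqrt d/\Gamma$, and either $E^*\ge\sqrt L$ or $E^cC\le E^*\sqrt{T/L}$.
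\item[(c)] The network has at most $K$ components, $\Gamma=mC$, and $\lambda=\sqrt{dL}/\Gamma$.
\end{enumerate}
\end{corollary}
\begin{proof}
Bernoulli's inequality gives $D\le\max\{1,\sigma^{-2}\}\,d\log(1+E^*T/d)$, so $\beta_0\le\beta_1$. Since $E^*\le n^2$, we have $D=O(dL)$ and $\beta=O(\sqrt{dL})$ for both values of $\lambda$. Substituting in Theorem~\ref{thm:main} gives \eqref{eq:new} and \eqref{eq:old}. Cases (a)--(c) follow by comparing terms with \eqref{eq:printed}, using $m=E^*$ and $E^c\ge1$ in case (c).
\end{proof}

\begin{remark}
In case (a), the $\sqrt T$ term of \eqref{eq:printed} improves by a factor $\sqrt{E^*}$ and the corruption term by a factor $E^*$, apart from the additive term $dBE^*L$. The extra $\sqrt L$ in \eqref{eq:old} is also present in the last explicit estimate of \cite[Appendix~B]{cheng}. It is dropped there in passing to the $O(\cdot)$ form.
\end{remark}

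\section{Counterexamples}\label{sec:examples}
The examples below explain the conditions in Corollary~\ref{cor:rate}. In each of them $T\to\infty$. The first three use \eqref{eq:tuning} with equality. Exact oracles have $\alpha=\gamma=1$. If $\alpha\gamma<1$ is required, declaring $\gamma=1-1/T$ changes the regret by at most twice the optimal spread.

\subsection{The Corruption Budget}\label{ex:budget}
Take $K$ \emph{strong} users, each with edges of feature $(1,0)$ to two private followers. Take $K$ \emph{weak} users, each with an edge of feature $(0,1)$ to one private follower. Give every follower an edge of feature $\boldsymbol 0$ to a common sink. The network is connected, with $E^*=6K$ and $E^c=B=4$. Let $\bth=(1,1)$, $\Theta=\sqrt2$, $\sigma=C=1$ and $K=T$.

All the matrices $\bM_t$ are diagonal. If $\mu\ge1$ is the second diagonal entry, a weak edge has estimate $\min\{1,1-1/\mu+\beta/\sqrt\mu\}=1$. So a weak user has estimated spread $2$ from round $2$ on.

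In round $1$, an exact oracle selects all the strong users. Let each of them use $c_{u,1}=-1$. Their edges then have estimate $\beta/\sqrt{1+2K\lambda}$. This is below $1/2$, because $\lambda=\sqrt2/4$ and $\beta=O(\sqrt{\log T})$. The oracle therefore selects the weak users in every later round. The regret is $T(T-1)$, whereas \eqref{eq:printed} is $O(T^{3/2}\log T)$.

\subsection{The Range of $\sigma$}
Use the same network with $K=1$, $\bth=(3/4,1)$, $\Theta=\sqrt2$, $\sigma=10$ and no corruption. All weights equal $1$, and $\beta=(2+o(1))\sigma^{-2}\sqrt{\log T}$. Let $N$ be the least even integer above $4\sigma^2\beta^2$, so that $N=(0.16+o(1))\log T$.

Sample the successive outcomes of the strong edges in advance. With probability $4^{-N}\ge T^{-1/4}$, the first $N$ are all zero. Once these are seen, the strong edges have estimate $\beta/\sqrt{1+N/\sigma^2}<1/2$. On this event an exact oracle seeds the strong user at most $N/2$ times, and every other round costs at least $1/2$. The regret is thus $\Omega(T^{3/4})$, whereas \eqref{eq:printed} is $O(\sqrt T\log T)$.

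\subsection{The Logarithmic Factor}
Let $d=K=\sigma=\theta=\Theta=1$, and take $T$ disjoint edges with features $1/T,2/T,\dots,1$. Then $n=2T$, $E^*=E^c=1$ and $B=2$. Let $C=\sqrt T$ be spent by a user without out-edges, so that no observation is corrupted. The printed parameters are $\lambda=T^{-1/2}$ and $\beta=\sqrt{D+2L}+2$.

Among the edges with estimate at least $1/2$, let the oracle choose one with the smallest estimate and return its tail. If there is no such edge, it returns an optimal seed. This is a $(1,3/4)$-oracle.

For $t\ge2$, an edge of feature $x$ has estimate $\min\{1,\kappa_tx\}$, where $\kappa_t=\hat\theta_{t-1}+\beta M_{t-1}^{-1/2}$. Lemma~\ref{lem:conf} applies with $\Gamma=0$ and $\beta_0=\beta/2$. Hence, with probability at least $1-1/n$,
\[
1+\tfrac\beta2M_{t-1}^{-1/2}\le\kappa_t\le2\beta\qquad(2\le t\le T).
\]
On this event the chosen feature $x_t$ satisfies $1/2\le\kappa_tx_t\le1/2+2\beta/T$. With $z_t=x_tM_{t-1}^{-1/2}$, the scaled regret of round $t$ is
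\[
2-\tfrac43(1+x_t)=\tfrac43\big(\tfrac12-x_t\big)\ge\tfrac43\big(\tfrac\beta2z_t-\tfrac{2\beta}T\big).
\]
By \eqref{eq:weights}, $\lambda z_t\ge\log(M_t/M_{t-1})$. All weights are at least $\lambda$ and $x_t\ge1/(4\beta)$, so $M_T\ge T^{1/2-o(1)}$, while $M_1\le2$. Therefore $\sum_{t\ge2}z_t=\Omega(\sqrt T\log T)$. The scaled regret of any round exceeds $-1$, so round $1$ and the exceptional event subtract only $O(1)$. The regret is $\Omega(\sqrt T\log^{3/2}T)$, whereas \eqref{eq:printed} is $O(\sqrt T\log T)$.

\subsection{Networks with Many Components}
No tuning extends case (c) to all networks if corrupted users see the seeds. Take $T^3$ strong users and one weak user as in Section~\ref{ex:budget}, without the sink. Let $K=C=1$, so that $E^*=E^c=2$ and $B=3$. Use an exact oracle that breaks ties uniformly.

In one instance $\bth=(1,1)$, and each strong user applies the corruption $-1$ the first time it is seeded. In another, $\bth=(0,1)$ and no edge is corrupted. The two runs can be coupled to agree unless a strong user is seeded twice, which has probability at most $1/T$. Every seed costs at least $1$ in one of the instances. So one instance has regret at least $(T-1)/2$, whereas \eqref{eq:printed} is $O(\sqrt T\log T)$.

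\section{Conclusion and Discussion}\label{sec:conclusion}
The regret guarantee of CW-IMLinUCB follows from a confidence bound at a fixed time and one telescoping inequality. The graph enters only through $B$, $E^*$, the corruption bound and the trivial bound $n$ on the spread. The quantity to which the algorithm should be tuned is the total corruption of the observed edges. We have assumed that an upper bound on it is known, and we have not addressed how to learn one.

\appendices
\section{Proof of Lemma~\ref{lem:conf}}\label{app:conf}
\begin{proof}
Put $\eta_\tau(e)=y_\tau(e)-p_\tau(e)$ and $\bs=\frac2\sigma\sum_{\tau\le t,e}\omega_{e,\tau}\eta_\tau(e)\bx_e$. The definition of $\hat{\bth}_t$ gives
\[
\bM_t(\hat{\bth}_t-\bth)=\frac{\bs}{2\sigma}+\frac1{\sigma^2}\sum_{\tau\le t,e}c_\tau(e)\,\omega_{e,\tau}\bx_e-\bth .
\]
Take $\bM_t^{-1}$-norms. Since $\bM_t\succeq\bM_{\tau-1}\succeq\bI$, the vector $\bth$ has norm at most $\Theta$, and each $\omega_{e,\tau}\bx_e$ has norm at most $\omega_{e,\tau}z_{e,\tau}\le\lambda$. It remains to show that $\|\bs\|_{\bM_t^{-1}}^2\le D+2L$ with probability at least $1-e^{-L}$.

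Reveal each cascade one edge at a time, always choosing an unrevealed edge whose tail is already active. Given everything revealed so far, the next edge and its weight are fixed, and its outcome is Bernoulli with mean $p_\tau(e)$. Hoeffding's lemma \cite{hoeffding} says that a centered Bernoulli variable $\eta$ satisfies $\E e^{r\eta}\le e^{r^2/8}$ for all real $r$. As $\omega_{e,\tau}^2\le\omega_{e,\tau}$, for fixed $\ba\in\mathbb R^d$ each factor
\[
\exp\Big(\frac2\sigma\,\omega_{e,\tau}\eta_\tau(e)\,\ba^\top\bx_e-\frac{\omega_{e,\tau}(\ba^\top\bx_e)^2}{2\sigma^2}\Big)
\]
has conditional mean at most $1$. There are at most $mt$ factors, so their product has mean at most $1$. Equivalently,
\[
\E\exp\big(\ba^\top\bs-\tfrac12\ba^\top\bM_t\ba\big)\le\exp\big(-\tfrac12\|\ba\|_2^2\big).
\]
Integrating both sides over $\ba\in\mathbb R^d$, with Tonelli's theorem on the left, gives
\[
\E\Big[(\det\bM_t)^{-1/2}\exp\big(\tfrac12\|\bs\|_{\bM_t^{-1}}^2\big)\Big]\le1 .
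\]
By \eqref{eq:det} and Markov's inequality, $\|\bs\|^2_{\bM_t^{-1}}>D+2L$ has probability at most $e^{-L}=1/(nT)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}
\begin{proof}
If $z_{e,t}>\varepsilon$, then $\omega_{e,t}z_{e,t}\ge\varepsilon$ by \eqref{eq:weights}. Hence every edge satisfies
\[
z_{e,t}\le\varepsilon+\omega_{e,t}z_{e,t}^2/\varepsilon .
\]
Put $q=\sigma^{-2}\sum_{e\in\obs_t}\omega_{e,t}z_{e,t}^2$. Summing over $\obs_t$ gives $g_t\le2\beta\varepsilon E^*+2\beta\sigma^2q/\varepsilon$. Since also $g_t\le E^*$,
\[
g_t\le2\beta\varepsilon E^*+(E^*+2\beta\sigma^2/\varepsilon)\min\{1,q\}.
\]
The matrix $\bA=\bM_{t-1}^{-1/2}(\bM_t-\bM_{t-1})\bM_{t-1}^{-1/2}$ has trace $q$ and eigenvalues $a_i\ge0$. Therefore
\[
\min\{1,q\}\le2\log(1+q)\le2\log\prod_i(1+a_i)=2\log\frac{\det\bM_t}{\det\bM_{t-1}}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
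\begin{proof}
Let $t\ge2$, and let $\E_t$ denote expectation given the first $t-1$ rounds. Suppose that $\|\hat{\bth}_{t-1}-\bth\|_{\bM_{t-1}}\le\beta$, an event determined by those rounds. Then $|\bx_e^\top\hat{\bth}_{t-1}-p(e)|\le\beta z_{e,t}$, and so
\[
0\le\hat p_{t-1}(e)-p(e)\le\min\{1,2\beta z_{e,t}\}\qquad\text{for all }e.
\]
It follows that
\begin{align*}
\alpha\gamma f_{\bP}(\cS^{\rm opt})-\E_tf_{\bP}(\cS_t)
&\le\E_t\big[f_{\hat{\bP}_{t-1}}(\cS_t)-f_{\bP}(\cS_t)\big]\\
&\le B\,\E_t\sum_{e\in\obs_t}\big(|\hat p_{t-1}(e)-p_t(e)|+|p(e)-p_t(e)|\big)\\
&\le B\,\E_t\Big[g_t+2\sum_{e\in\obs_t}|c_t(e)|\Big].
\end{align*}
The first line uses monotonicity and the oracle guarantee. The second conditions on $\cS_t$ and $\bP_t$ and applies \eqref{eq:smooth} twice with $\bQ=\bP_t$, the vector that generates $\obs_t$. For $t=1$ we have $\hat p_0(e)=1$, and the same chain holds with $E^*$ in place of $g_1$.

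The scaled regret of a round is at most $n$. By Lemma~\ref{lem:conf}, the rounds in which the supposition fails contribute at most $T\cdot n/(nT)=1$ in expectation. Thus
\[
R^{\alpha\gamma}(T)\le1+\frac B{\alpha\gamma}\Big(E^*+2\Gamma+\E\sum_{t=1}^Tg_t\Big).
\]
The logarithms in Lemma~\ref{lem:round} telescope, and \eqref{eq:det} yields
\[
\sum_{t=1}^Tg_t\le2\beta\varepsilon E^*T+2E^*D+\frac{4\beta\sigma^2D}{\varepsilon}.
\]
For $\varepsilon=\min\{\lambda,\sigma\sqrt{D/(E^*T)}\}$, the right side is at most $6\beta\sigma\sqrt{E^*TD}+2E^*D+4\beta\sigma^2D/\lambda$.
\end{proof}

\end{document}
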